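# The Sharp Signal-to-Noise Threshold for Permuted Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the permutation $\Pi$ from $X$ and $Y=\Pi XB+W$, where $X\in\mathbb R^{n\times p}$ and $W$ are Gaussian and the $m$ columns of the unknown matrix $B$ are $k$-sparse. Zhang and Li (2023) showed that recovery is possible with $n\ll p$ when the signal-to-noise ratio (SNR) exceeds a constant and the stable rank of $B$ exceeds $k^2\log^{2+\varepsilon}n$. We give a polynomial-time estimator that weakens all four hypotheses of their theorem. In particular, stable rank of order $\log n$ suffices and the SNR may vanish.

We then determine the minimax threshold with its leading constants. If $k\log p\ll n\le p$ and $1+mk/n=(p/k)^{\gamma+o(1)}$ with $0\le\gamma<1$, then, under conditions on sparsity and stable rank stated below, the threshold is
$$\mathsf{SNR}^*=\frac{4\log n}{m}+2\rho(\gamma)\,\frac{k\log(p/k)}{n},$$
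where $\rho$ is a rescaling of the Ingster–Donoho–Jin boundary. Our estimator attains it when $o(n)$ rows are permuted. When the second term dominates, exhaustive search attains it for arbitrary permutations. For $\gamma>0$, the permutation is recoverable at noise levels where no estimator of $B$ asymptotically improves on the zero matrix.

## 1. Introduction

When covariates and responses are stored in separate files, the pairing of their rows is often partly lost. Restoring it is the basic task of record linkage and de-anonymization. We study this task in the model
$$Y=\Pi XB+W,\tag{1}$$
where $\Pi$ is an unknown permutation matrix that moves $h$ rows, and each of the $m$ columns of $B$ has at most $k$ nonzero entries. We ask how weak the signal can be before $\Pi$ becomes unrecoverable.

**Related Works.** For one response, identifiability was studied by Unnikrishnan et al. (2015), and Pananjady et al. (2018) showed that exact recovery needs an SNR polynomial in $n$. Zhang and Li (2021) treat one sparse response. Gong et al. (2026) study detection and coefficient estimation for one response, including the sparse case. Multiple responses lower the required SNR considerably (Zhang et al., 2019; Slawski et al., 2020; Zhang and Li, 2020), but for unknown $B$ these results need $n\gtrsim p$.

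For known $B$, (1) is a Gaussian database alignment problem. Its threshold for many weak features is $\mathsf{SNR}=4\log n/m$ (Dai et al., 2019; see also Kunisky and Niles-Weed, 2022). Niu et al. (2026) and Wang and Hu (2026) quantify the cost of an unknown rotation or covariance, without sparsity.

For column-sparse $B$, Akrout et al. (2024) propose a Bayesian message-passing method. The strongest exact recovery guarantee known to us is Theorem 3 of Zhang and Li (2023), which assumes
$$n\gg k\log n\,\log^2(mnp),\qquad \mathrm{srank}(B)\gg k^2\log^{2+\varepsilon}n,\qquad h\le cn,\qquad \mathsf{SNR}\ge c'.$$
They remove the factor $k^2$ only when every column has an entry comparable to its norm.

The curve in our threshold comes from sparse detection (Ingster, 1997; Donoho and Jin, 2004). It also governs classification with rare and weak features (Donoho and Jin, 2008; Ingster et al., 2009). From that literature we borrow the idea of thresholding at a level that misses most of the signal.

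Our **contributions** are as follows.

- We prove a lower bound for recovery of the permutation alone, which accounts for the cost of not knowing $B$ (Theorem 1).
- We give a polynomial-time estimator that improves each of the four conditions above (Theorem 2).
- We match the lower bound, including its constants, in polynomial time for $h=o(n)$ (Theorem 3). When its sparsity term dominates, we match it for every permutation by exhaustive search (Theorem 4).

**Notations.** Positive constants $c,C$ may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write "whp" for "with probability tending to one". Matrix inner products are Frobenius, and $\mathrm{srank}(B)=\|B\|_F^2/\|B\|_{\rm op}^2$. The rows of $X,Y,W$ are $x_i,y_i,w_i$, and the columns of $B$ are $b_\ell$. The vector $X_{I,j}$ is column $j$ of $X$ restricted to the rows in $I$.

**Organization.** Section 2 fixes the setting, Section 3 gives the lower bound, and Section 4 presents the estimator and its guarantees. Section 5 concludes. Full proofs are in the appendices.

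## 2. Problem Formulation

Row by row, (1) reads $y_i=B^\top x_{\pi(i)}+w_i$. The entries of $X$ are $\mathcal N(0,1)$, those of $W$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The permutation $\pi$ and the matrix $B\in\mathbb R^{p\times m}$ are fixed and unknown. Put
$$\mathsf{SNR}=\frac{\|B\|_F^2}{m\sigma^2},\qquad \nu=\frac{(n-h)^2}{n},\qquad N=\frac pk,\qquad L=\log N .$$
The number $\nu$ acts as an effective sample size.

Let $\mathcal B(s,r)$ be the set of matrices with $k$-sparse columns, $\mathsf{SNR}\ge s$ and stable rank at least $r$. Supports may overlap, and entries and column norms may have very different sizes.

Theorem 2 is non-asymptotic. The sharp results concern sequences of problems in the following regime.

**(R)** As $n\to\infty$, we have $n\le p$, $k\le p^{1-c_0}$ for a fixed $c_0>0$, $k\log p=o(n)$, and $\log(1+mk/n)/L\to\gamma\in[0,1)$.

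Under (R), $\log(mnp)=O(L)$. Define
$$\rho(\gamma)=\sup_{0<\lambda\le1}\frac{\lambda-\gamma}{\lambda(1+\lambda)}=\begin{cases}(\sqrt{1+\gamma}-\sqrt\gamma)^2,&0\le\gamma\le1/3,\\ (1-\gamma)/2,&1/3\le\gamma<1.\end{cases}\tag{2}$$
For $\gamma>0$ the supremum is attained at $\lambda=\min\{1,\gamma+\sqrt{\gamma(1+\gamma)}\}$. The value $\rho(\gamma)$ is $1+\gamma$ times the Ingster–Donoho–Jin boundary at sparsity exponent $1/(1+\gamma)$. Finally, set
$$\mathsf{SNR}^*=\frac{4\log n}{m}+\frac{2\rho(\gamma)kL}{n}.\tag{3}$$

## 3. Information Theoretic Lower Bounds

### 3.1. The minimum SNR

**Theorem 1.** *Assume (R) and $m/\log n\to\infty$. Let $r=o(\min\{p,m/\log m\})$, and let $H\le n$ satisfy $H=n^{1-o(1)}$. For every fixed $\varepsilon\in(0,1)$,*
$$\inf_{\widehat\Pi}\ \sup_{\Pi:\,h\le H}\ \sup_{B\in\mathcal B((1-\varepsilon)\mathsf{SNR}^*,\,r)}\mathbb P(\widehat\Pi\ne\Pi)\to1 .$$
*The estimator may be randomized and may know $\sigma$.*

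The two terms of (3) add because a matrix can spend its energy in two places. Energy just below $2\rho(\gamma)\sigma^2mkL/n$ can be spread over entries too weak to help with matching. A further amount just below $4\sigma^2\log n$ is insufficient even when its location is known.

### 3.2. The minimum sample number

Within (R), Theorem 1 shows that uniform recovery requires
$$n\ge(2\rho(\gamma)-o(1))\,\frac{k\log(p/k)}{\mathsf{SNR}}.$$
The sparsity-dependent bounds of Zhang and Li (2023) apply when $B$ or its support must also be recovered. Corollary 2 below shows that recovering only $\Pi$ can be strictly easier.

## 4. Estimator Design

Fix a threshold $\tau>0$ and an integer $d\ge2$. Put $\delta=1/d$ and $K=d(2d+2)$. We use a continuous thresholding rule, similar to the firm shrinkage of Gao and Bruce (1997):
$$\eta(z)=z\,\phi(z),\qquad \phi(z)=\min\Big\{1,\frac{(|z|-\tau)_+}{\delta\tau}\Big\}.$$
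The function $\eta$ is $(d+2)$-Lipschitz. It vanishes for $|z|\le\tau$ and equals $z$ for $|z|\ge(1+\delta)\tau$.

> **Algorithm 1.** Input: $X$ and $Y$. We use the convention $0/0=0$.
>
> 1. Give each index $i\in[n]$ an independent uniform label $f(i)\in[K]$.
> 2. For each $S\subset[K]$ with $|S|=2d+2$, let $I=\{i:f(i)\notin S\}$ and compute
> $$Z_{j\ell}=\frac{\langle X_{I,j},Y_{I,\ell}\rangle}{\|Y_{I,\ell}\|},\qquad \widehat B^S_{j\ell}=\|Y_{I,\ell}\|\,\eta(Z_{j\ell}).$$
> Obtain $A^S$ from $\widehat B^S/\|\widehat B^S\|_F$ by capping its singular values at $\delta/\sqrt{\log n}$.
> 3. Form the scores $\Gamma_{ij}=\min\{x_j^\top A^Sy_i:\ f(i),f(j)\in S\}$.
> 4. Output a permutation $\widehat\pi$ maximizing $\sum_i\Gamma_{i,\widehat\pi(i)}$.

For fixed $d$, this takes a constant (though large) number of matrix products and singular value decompositions, followed by one linear assignment. It does not use $h$, $\sigma$ or the SNR.

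**Design intuition.** We keep the plan of Zhang and Li (2023): threshold $X^\top Y$, then solve an assignment problem. Their rule retains one entry per column, which can lose a factor $k$ of the energy. Ours retains every entry with a large standardized correlation.

Ordinary sample splitting does not give independence here, because the unknown partner of a held-out row may lie in the training set. The minimum in Step 3 resolves this. For a true pair, *every* fit in the minimum is independent of the pair. For a false pair, *at least one* fit also excludes both partners. These are the directions needed to bound true scores from below and false scores from above.

### 4.1. Main results

#### 4.1.1. Results in recovering $\Pi$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Run Algorithm 1 with $d=2$ and any $\tau\ge\sqrt{2\log(ep/k)}$. If*
$$\text{(i)}\ \ \nu\ge C\Big(1+\frac1{\mathsf{SNR}}\Big)(k\tau^2+\log n),\qquad\text{(ii)}\ \ \mathrm{srank}(B)\ge C\log n,\qquad\text{(iii)}\ \ \mathsf{SNR}\ge\frac{C\log n}{m},$$
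*then $\widehat\pi=\pi$ with probability at least $1-C/n$.*

The hypotheses of Theorem 3 of Zhang and Li (2023) imply (i)–(iii), since $m\ge\mathrm{srank}(B)$. The choice $\tau^2=2\log(ep)$ requires no knowledge of $k$. At constant SNR and with $n\le p$, condition (i) allows $h$ as large as $n-C\sqrt{nk\log(ep/k)}$.

**Theorem 3.** *Assume (R), $\limsup h/n<1$, $\mathrm{srank}(B)\ge mk/n$ and $\mathrm{srank}(B)/\log n\to\infty$. Fix $\varepsilon>0$ and suppose that*
$$\mathsf{SNR}\ge(1+\varepsilon)\Big(\frac{4\log n}{m}+\frac{2\rho(\gamma)kL}{\nu}\Big).\tag{4}$$
*Run Algorithm 1 with $\tau^2=2\xi L$, where $\xi=\min\{1+\gamma,\,2-2\gamma\}$, and with a sufficiently large constant $d=d(\varepsilon,\gamma)$. Then $\widehat\pi=\pi$ whp.*

The theorem holds along every admissible sequence, and hence uniformly. Since $\nu\sim n$ for $h=o(n)$, Theorems 1 and 3 give the threshold.

**Corollary 1.** *Assume (R) and $m\ge\log^2n$. Let $r=mk/n+\log^{3/2}n$, and let $H=n^{1-o(1)}$ with $H=o(n)$. For fixed $\varepsilon\in(0,1)$, the minimax error probability over $h\le H$ and $B\in\mathcal B(s,r)$ tends to one if $s\le(1-\varepsilon)\mathsf{SNR}^*$. If $s\ge(1+\varepsilon)\mathsf{SNR}^*$, it tends to zero, and a polynomial-time estimator achieves this.*

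With unlimited computation, no correctly paired rows are needed. For a candidate $\pi'$, pair $y_i$ with $x_{\pi'(i)}$ and run Steps 1–3 on the re-paired data, using the same labels for all candidates. Let $\Psi(\pi')=\min_i\Gamma_{ii}$. Wang and Hu (2026) use a max–min search of a similar kind with a different score.

**Theorem 4.** *Assume (R), the stable rank conditions of Theorem 3, and $mkL/(n\log n)\to\infty$; the last condition always holds if $\gamma>0$. Let $\mathsf{SNR}\ge(1+\varepsilon)\mathsf{SNR}^*$ and choose $\tau,d$ as in Theorem 3. Then, for arbitrary $\pi$, the maximizer of $\Psi$ equals $\pi$ whp.*

Theorem 1 with $H=n$ shows that this is also sharp.

**Table 1.** Sufficient conditions for exact recovery when $n\le p$. The last two rows assume (R). The last row also assumes $mkL\gg n\log n$ and takes exponential time.

| | Samples | Stable rank | SNR | Permuted rows |
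|---|---|---|---|---|
| Zhang and Li (2023) | $n\gg k\log n\log^2(mnp)$ | $\gg k^2\log^{2+\varepsilon}n$ | $\gtrsim1$ | $\le cn$ |
| Theorem 2 | $\nu\gtrsim k\log(ep/k)$ | $\gtrsim\log n$ | $\gtrsim\frac{\log n}m+\frac{k\log(ep/k)}\nu$ | limited only through $\nu$ |
| Theorem 3 | $n\gg k\log p$ | $\ge mk/n$ and $\gg\log n$ | $\ge(1+\varepsilon)\mathsf{SNR}^*$ | $o(n)$ |
| Theorem 4 | $n\gg k\log p$ | $\ge mk/n$ and $\gg\log n$ | $\ge(1+\varepsilon)\mathsf{SNR}^*$ | arbitrary |

**Discussion.** Take $p=n^2$, $m=n$ and $k=\sqrt n$. The main theorem of Zhang and Li (2023) does not apply at any SNR, because it requires a stable rank larger than $m$. Here $\gamma=\rho(\gamma)=1/3$, so the threshold is $(1+o(1))\log n/\sqrt n$.

#### 4.1.2. Results in recovering $B$

On the event $\widehat\pi=\pi$, the realigned data are exactly the unpermuted data. Every guarantee for ordinary sparse regression therefore carries over, with the failure probabilities added. Near the threshold, however, matching can succeed while estimation is impossible.

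**Corollary 2.** *Assume (R) with $\gamma>0$ and $h=o(n)$, and fix $\rho_0\in(\rho(\gamma),1)$. There is a distribution on matrices with $k$-sparse columns and $\mathsf{SNR}=2\rho_0kL/n$ under which Algorithm 1, tuned as in Theorem 3, recovers $\pi$ whp. Under the same distribution, every estimator $\widehat B$, even one given $\pi$, satisfies*
$$\mathbb E\|\widehat B-B\|_F^2\ge(1-o(1))\|B\|_F^2 .$$

### 4.2. Proof outline

**Stage I.** We reduce matching to a lower bound on $\langle B,A^S\rangle$.

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds. For a deterministic $q>0$, let $\mathcal G=\{\min_S\langle B,A^S\rangle\ge q\}$ and $\mathcal G'=\mathcal G\cap\{\max_{S,S'}\|A^S-A^{S'}\|_F\le\delta\}$.*

*(a) If $q\ge C_1(\sigma+\|B\|_{\rm op})\sqrt{\log n}$, then $\mathbb P(\mathcal G,\ \widehat\pi\ne\pi)\le C_d/n$, where $C_d$ depends only on $d$.*

*(b) If $q\ge(2\sigma+C_1\delta\sigma+C_1\|B\|_{\rm op})\sqrt{\log n}$, then $\mathbb P(\mathcal G',\ \widehat\pi\ne\pi)\to0$ for fixed $d$.*

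**Stage II.** We write each column of $Z$ exactly as a multiple of $b_\ell$ plus Gaussian noise. Under the hypotheses of Theorem 2, this shows that $\widehat B^S$ has constant correlation with $B$.

**Stage III.** For Theorem 3 with $\gamma=0$, all normalized fits approach one deterministic matrix, and part (b) applies. For $\gamma>0$, the squared correlation may vanish, but it stays above $N^{-\gamma+c}$. This suffices for part (a).

## 5. Conclusion

We have weakened all four hypotheses of the recovery theorem of Zhang and Li (2023), and shown that (3) is the sharp threshold in the settings of Corollary 1 and Theorem 4. We do not determine the sharp threshold for $\gamma\ge1$ or for $n\asymp k\log p$. When a constant fraction of rows is permuted, our polynomial-time bound loses the factor $(1-h/n)^{-2}$ in the second term of (3). Theorem 4 shows that this loss is not statistical when that term dominates. Whether an efficient algorithm can avoid it remains open.

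## A. Proof of Theorem 1

Throughout the appendices, *record $i$* means the pair $(x_{\pi(i)},y_i)$. Given $B$, the records are i.i.d. In this appendix we set $\sigma=1$.

Fix $\rho_0\in(0,1)$ and put $a^2=2\rho_0L/n$. Among $p'=(1-o(1))p$ coordinates, choose $k$ disjoint blocks of size $N_0=\lfloor p'/k\rfloor$. A vector $b$ from the *block prior* has one entry $\pm a$ in each block and is zero elsewhere. The positions and signs are independent and uniform.

Thus $\|b\|^2=ka^2=o(1)$ and $\|\mathbb Ebb^\top\|_{\rm op}=a^2/N_0$. If $B'$ has $m'=(1-o(1))m$ independent such columns, Lemma 6 gives $\mathbb E\|B'\|_{\rm op}^2\lesssim ka^2(m/p+\log m)$. By Markov's inequality,
$$\mathrm{srank}(B')\ge r\ \text{ whp, whenever } r=o(\min\{p,m/\log m\}).\tag{5}$$

**Lemma 2.** *Draw $b$ from the block prior, and let $\mathcal D$ consist of $t\le n$ correctly paired observations $(x_i,\langle b,x_i\rangle+w_i)$. Let $b'$ be a conditionally independent draw from the posterior given $\mathcal D$. For fixed $\lambda\in(0,1]$, uniformly in $t$,*
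$$\mathbb E|\langle b,b'\rangle|\le ka^2N^{-\lambda+\lambda(1+\lambda)\rho_0+o(1)}.$$

*Proof.* Let $|b|$ be the entrywise absolute value. Then
$$\mathbb E|\langle b,b'\rangle|\le\mathbb E\langle|b|,|b'|\rangle=\mathbb E\big\|\mathbb E\big[\,|b|\ \big|\ \mathcal D\big]\big\|^2 .$$
Split the last norm into its $k$ blocks. By Jensen's inequality, the term of one block can only increase if we reveal all $n$ observations, the other blocks, and the sign in this block.

After subtracting the other blocks and correcting the sign, we observe $y=aX_J+w\in\mathbb R^n$. Here $X_1,\dots,X_{N_0}$ are the design columns of the block and $J$ is uniform. The posterior weights of $J$ are proportional to $\Lambda_j=\exp(a\langle X_j,y\rangle-a^2\|X_j\|^2/2)$. The expected sum of squared posterior weights equals the expected weight of the true index. Hence the term of the block is at most
$$a^2\,\mathbb E\Big[\Lambda_1\Big/\sum\nolimits_j\Lambda_j\ \Big|\ J=1\Big].$$

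Put $z_j=\langle X_j,y\rangle/\|y\|$ and $\mu=a\|y\|$. Given $y$ and $J=1$, the $z_j$ with $j\ge2$ are i.i.d. $\mathcal N(0,1)$, and $z_1\sim\mathcal N(\mu/(1+a^2),1/(1+a^2))$. Outside an event of probability $O(N^{-2})$, the following two statements hold.

- All of $\|y\|^2$ and $\|X_j\|^2$ are $(1+o(1))n$. This follows from Lemma 4 and $L=o(n)$. In particular, $\mu^2=(2\rho_0+o(1))L$.
- At least $N^{1-\rho_0-o(1)}$ indices $j\ge2$ have $z_j\ge\mu$. This is the binomial Chernoff bound, since $\rho_0<1$.

When both hold,
$$\frac{\Lambda_1}{\sum_j\Lambda_j}\le\min\{1,e^{\mu z_1}N^{-1-\rho_0+o(1)}\}\le e^{\lambda\mu z_1}N^{-\lambda(1+\rho_0)+o(1)}.$$
For $y$ as in the first statement, $\mathbb E[e^{\lambda\mu z_1}\mid y]\le e^{(\lambda+\lambda^2/2)\mu^2}=N^{(2\lambda+\lambda^2)\rho_0+o(1)}$. Multiplying gives the stated exponent. It exceeds $-1$, so the exceptional event is absorbed. ∎

**Lemma 3.** *Suppose $\rho_0<\rho(\gamma)$. Let $P'_\pi$ be the law of the data with coefficient matrix $B'$, averaged over $B'$. Then $\mathrm{TV}(P'_\pi,P'_{\pi\circ(ij)})\to0$, uniformly over $\pi$ and transpositions $(ij)$.*

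*Proof.* Put $v=1+ka^2$. Let $F_b$ be the density of $(x,\langle b,x\rangle+w)$ relative to $\mathcal N(0,I)\otimes\mathcal N(0,v)$, and let $\mathbb E_0$ denote expectation under this product law. With normalized Hermite polynomials $\mathsf h_s$, Mehler's formula reads
$$F_b(x,y)=\sum_{s\ge0}\Big(\frac{\|b\|}{\sqrt v}\Big)^s\mathsf h_s\Big(\frac{\langle b,x\rangle}{\|b\|}\Big)\mathsf h_s\Big(\frac y{\sqrt v}\Big).$$
Hence
$$\mathbb E_0F_bF_{b'}-1=\sum_{s\ge1}\Big(\frac{\langle b,b'\rangle}v\Big)^s=\frac{\langle b,b'\rangle}{v-\langle b,b'\rangle}\le|\langle b,b'\rangle| .$$
Averaging over two posterior draws bounds the $\chi^2$ divergence of the predictive law of a new observation from the product law. It therefore also bounds the Kullback–Leibler divergence.

Given any $t<n$ records and a new covariate, the $m'$ new responses are independent, so their Kullback–Leibler divergences add. By (2), some fixed $\lambda$ has $\lambda-\lambda(1+\lambda)\rho_0>\gamma$. By Lemma 2, the expected divergence of a whole new record from $P_0=\mathcal N(0,I)\otimes\mathcal N(0,vI)$ is at most
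$$\Delta=mka^2N^{-\gamma-c}=2\rho_0L\,\frac{mk}n\,N^{-\gamma-c}\to0 .$$

Reveal records $i$ and $j$ last. By the chain rule and Pinsker's inequality, replacing them with independent draws from $P_0$ changes the joint law by at most $\sqrt\Delta$ in total variation. The modified law is invariant under exchanging $y_i$ and $y_j$. Thus $\mathrm{TV}(P'_\pi,P'_{\pi\circ(ij)})\le2\sqrt\Delta$. ∎

*Proof of Theorem 1.*

**Stage I: the prior.** Choose an integer $r_0$ with $r+\log n=o(r_0)$ and $r_0=o(\min\{m,p\})$. Set
$$B=\begin{pmatrix}a_0I_{r_0}&0\\0&B'\end{pmatrix},\qquad a_0^2r_0=Q:=4(1-\varepsilon)\log n,$$
where $B'$ is as above with $\rho_0=(1-\varepsilon/2)\rho(\gamma)$. For large $n$, the SNR is at least $(1-\varepsilon)\mathsf{SNR}^*$. By (5), $\mathrm{srank}(B)\ge\min\{r_0,\mathrm{srank}(B')\}\ge r$ whp.

Draw $\pi$ uniformly from the permutations fixing every $i>H$. It suffices to show that the Bayes rule, which maximizes the likelihood averaged over $B'$, errs whp. Given $\pi$, the data of the two diagonal blocks are independent, so this likelihood factors as $\mathcal L^0_\pi\mathcal L'_\pi$.

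**Stage II: a favorable transposition.** We use the second moment method on transpositions, as in Dai et al. (2019). In this stage, restrict all rows to their first $r_0$ coordinates. For distinct $i,j\le H$, put $u_{ij}=x_{\pi(i)}-x_{\pi(j)}$. Then
$$D_{ij}:=\log\frac{\mathcal L^0_{\pi\circ(ij)}}{\mathcal L^0_\pi}=-a_0^2\|u_{ij}\|^2-a_0\langle w_i-w_j,u_{ij}\rangle .$$
Since $r_0/\log n\to\infty$, Lemma 4 gives $\langle x_i,x_j\rangle=r_0(\mathbf 1\{i=j\}+o(1))$ uniformly, whp. Condition on such an $X$.

The $D_{ij}$ are then jointly Gaussian, with means $-(2+o(1))Q$ and variances $(4+o(1))Q$. Two pairs sharing one index have covariance $(1+o(1))Q$, and disjoint pairs are independent. Consequently,
$$\mathbb P(D_{ij}\ge1)=e^{-Q/2}n^{o(1)},\qquad \mathbb P(D_{ij}\ge1,\,D_{il}\ge1)\le\mathbb P(D_{ij}+D_{il}\ge0)\le e^{-4Q/5}n^{o(1)}.$$
The number of pairs with $D_{ij}\ge1$ therefore has mean $n^{2\varepsilon+o(1)}$. Its variance is at most $n^{2\varepsilon+o(1)}+n^{(16\varepsilon-1)/5+o(1)}$, which is negligible compared with the squared mean. So such a pair exists whp.

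**Stage III: the second block does not correct the error.** Take the first such pair. Given $\pi$, it is independent of the second block. By Lemma 3,
$$P'_\pi\big(\mathcal L'_{\pi\circ(ij)}\le\mathcal L'_\pi/2\big)\le2\,\mathrm{TV}(P'_\pi,P'_{\pi\circ(ij)})\to0 .$$
Thus, whp, the likelihood of $\pi\circ(ij)$ is at least $e/2>1$ times that of $\pi$. ∎

## B. Proofs of the Results in Section 4

### B.1. Notations

We condition on the labels $f$. For a set $S$ with training set $I$, let $n_I=|I|$, and let $s_I$ be the number of fixed points of $\pi$ in $I$. Before conditioning, $n_I\sim\mathrm{Bin}(n,1-\delta)$ and $s_I\sim\mathrm{Bin}(n-h,1-\delta)$. There are at most $2^K$ sets $S$, which is a constant.

Say that $S$ *excludes* record $i$ if $f(i),f(\pi(i))\in S$. The matrix $A^S$ is a function of the records that $S$ does not exclude. Any $d+1$ records are excluded by a common $S$.

**Capping.** Capping singular values at $\kappa=\delta/\sqrt{\log n}$ is the Frobenius projection onto an operator-norm ball. It is therefore non-expansive, and $\|A^S\|_F\le1$. Since $(s-\kappa)_+\le s^2/(4\kappa)$, the removed part has nuclear norm at most $1/(4\kappa)$. Hence
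$$\langle B,A^S\rangle\ge\frac{\langle B,\widehat B^S\rangle}{\|\widehat B^S\|_F}-\frac d4\|B\|_{\rm op}\sqrt{\log n}.\tag{6}$$

**Scores.** Let $A$ be independent of records $i$ and $i'$, which may coincide. Put $\psi=\|A\|_F\sqrt t+\|A\|_{\rm op}t$. By Lemma 4, given $A$, with probability at least $1-4e^{-t}$,
$$\big|x_{\pi(i')}^\top AB^\top x_{\pi(i)}-\mathbf 1\{i=i'\}\langle B,A\rangle\big|\le C\|B\|_{\rm op}\psi,\qquad |x_{\pi(i')}^\top Aw_i|\le C\sigma\psi .\tag{7}$$

**Columns.** Put $v_\ell=\sigma^2+\|b_\ell\|^2$. Gaussian regression gives $x_{\pi(i)}=Y_{i\ell}b_\ell/v_\ell+\tilde x_{\pi(i)}$. The residuals are i.i.d. $\mathcal N(0,I_p-b_\ell b_\ell^\top/v_\ell)$ and independent of column $\ell$ of $Y$. Therefore
$$Z_{j\ell}=\frac{T_\ell}{R_\ell}B_{j\ell}+g_{j\ell},\qquad R_\ell=\|Y_{I,\ell}\|,\qquad T_\ell=\frac1{v_\ell}\sum_{i\in I}Y_{i\ell}Y_{\pi^{-1}(i),\ell}.\tag{8}$$
Here $g_\ell=(g_{j\ell})_j\sim\mathcal N(0,I_p-b_\ell b_\ell^\top/v_\ell)$ is independent of $(T_\ell,R_\ell)$. We never assume independence of different $g_\ell$.

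Both $T_\ell$ and $R_\ell^2/v_\ell$ are quadratic forms in a standard Gaussian vector. Their matrices have operator norm at most $1$ and squared Frobenius norm $n_I$. By Lemma 4, with probability at least $1-4e^{-t}$,
$$|T_\ell-s_I|+|R_\ell^2/v_\ell-n_I|\le C(\sqrt{nt}+t).\tag{9}$$

### B.2. Proof of Theorem 2

Put $u=k\tau^2+\log n$ and $t=\log n$. By (i), $n-h\ge\nu\ge C\log n$. So $s_I\ge(n-h)/4$ for all $S$ with probability at least $1-C/n$. Fix such labels and one $S$.

With $\vartheta=T_\ell b_\ell/R_\ell$, equation (8) shows that column $\ell$ of $\widehat B^S$ satisfies
$$\widehat b_\ell-s_Ib_\ell=(T_\ell-s_I)b_\ell+R_\ell\big(\eta(\vartheta+g_\ell)-\vartheta\big).$$
Use $|\eta(z)-z|\le2\tau$ on the support of $b_\ell$, and $|\eta(z)|\le4(|z|-\tau)_+$ off it. This gives
$$\|\eta(\vartheta+g_\ell)-\vartheta\|\le2\tau\sqrt k+\|(g_\ell)_{\mathrm{supp}(b_\ell)}\|+4\|(|g_\ell|-\tau)_+\| .$$
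The right side is $5$-Lipschitz in $g_\ell$. Its mean is at most $C\tau\sqrt k$, because $\mathbb E(|g_{j\ell}|-\tau)_+^2\le e^{-\tau^2/2}\le k/p$. By Lemma 5, its $L^{2t}$ norm is at most $C\sqrt u$.

Integrating (9) gives $\|R_\ell\|_{L^{2t}}\le C\sqrt{nv_\ell}$ and $\|T_\ell-s_I\|_{L^{2t}}\le C\sqrt{nt}$. Thus $\|\widehat b_\ell-s_Ib_\ell\|^2$ has $L^t$ norm at most $Cnuv_\ell$.

Sum over $\ell$ by Minkowski's inequality and apply Markov's inequality. With probability at least $1-1/n$,
$$\|\widehat B^S-s_IB\|_F^2\le Cnu\Big(1+\frac1{\mathsf{SNR}}\Big)\|B\|_F^2\le\frac{s_I^2}4\|B\|_F^2,$$
where the last step uses (i). The cosine between $\widehat B^S$ and $B$ is then at least $1/2$.

By (6), (ii) and a union bound, $\min_S\langle B,A^S\rangle\ge\|B\|_F/4$ with probability at least $1-C/n$. By (ii) and (iii), Lemma 1(a) applies with $q=\|B\|_F/4$. ∎

### B.3. Proof of Theorem 3

Write $\rho=\rho(\gamma)$. We may decrease $\varepsilon$, so assume $\varepsilon\le1$. Constants in this proof may depend on $\varepsilon$, $\gamma$, $d$, $c_0$ and $\limsup h/n$. Define
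$$\bar\nu=(1-\delta)\nu,\qquad\theta_{j\ell}=\sqrt{\bar\nu/v_\ell}\,B_{j\ell},\qquad\widetilde B=\frac{\widehat B^S}{(1-\delta)(n-h)} .$$

Whp the labels satisfy $n_I\sim(1-\delta)n$ and $s_I\sim(1-\delta)(n-h)$ for all $S$. Fix such labels. Apply (9) with $t=CL=o(n)$ and take a union bound over $\ell$. Whp,
$$Z_{j\ell}=(1+e_\ell)\theta_{j\ell}+g_{j\ell},\qquad\widetilde B_{j\ell}=(1+e'_\ell)\sqrt{v_\ell/\bar\nu}\;\eta(Z_{j\ell}),\qquad\max_\ell(|e_\ell|+|e'_\ell|)=o(1).\tag{10}$$

Give entry $(j,\ell)$ the *weight* $v_\ell\theta_{j\ell}^2=\bar\nu B_{j\ell}^2$. The total weight is $\mathcal E=\bar\nu\|B\|_F^2$. Put $V=k\sum_\ell v_\ell=k(m\sigma^2+\|B\|_F^2)$. By (4) and $kL=o(n)$,
$$\mathcal E\gtrsim\sigma^2mkL,\qquad V\lesssim\mathcal E/L .$$

Let $\rho_1=(1+\varepsilon/4)\rho$ and $\mu=\sqrt{2\rho_1L}$. Take $\delta$ small enough that $(1+\varepsilon/4)/(1-\delta)\le1+\varepsilon/2$. By sparsity,
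$$\sum_{|\theta_{j\ell}|<\mu}B_{j\ell}^2\le\frac{\mu^2V}{\bar\nu}\le\Big(1+\frac\varepsilon2\Big)\frac{2\rho\sigma^2mkL}\nu+o(\|B\|_F^2).$$
Apply (4) to the fraction $(1+\varepsilon/2)/(1+\varepsilon)$ of $\|B\|_F^2$. The remaining fraction is at least $\varepsilon/4$. For large $n$ we obtain
$$E_+:=\sum_{|\theta_{j\ell}|\ge\mu}B_{j\ell}^2\ \ge\ (4+2\varepsilon)\sigma^2\log n+\frac\varepsilon5\|B\|_F^2 .\tag{11}$$

**Case 1: $\gamma=0$.** Here $\rho=\xi=1$ and $\tau^2=2L$. For small $\delta$ we have $\mu\ge(1+\delta)\tau$. Define the deterministic matrix
$$B^\circ_{j\ell}=B_{j\ell}\phi(\theta_{j\ell})=\sqrt{v_\ell/\bar\nu}\;\eta(\theta_{j\ell}),$$
which does not depend on $S$. Since $0\le\phi\le1$, and $\phi=1$ on the entries counted in $E_+$,
$$\langle B,B^\circ\rangle\ge\|B^\circ\|_F^2\ge E_+ .$$

By (10) and the Lipschitz property of $\eta$,
$$\sum_{j,\ell}v_\ell\big(\eta(Z_{j\ell})-\eta(\theta_{j\ell})\big)^2\le o(\mathcal E)+C\sum_{B_{j\ell}\ne0}v_\ell g_{j\ell}^2+\sum_{j,\ell}v_\ell g_{j\ell}^2\mathbf 1\{|g_{j\ell}|>\tau\}.$$
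The two sums on the right have expectations at most $V$ and $C\tau e^{-\tau^2/2}NV=C\tau V$. Both are $o(\mathcal E)$. Hence $\|\widetilde B-B^\circ\|_F=o(\|B\|_F)$ whp.

By (11), $\|B^\circ\|_F\gtrsim\|B\|_F$. So whp every $\widehat B^S/\|\widehat B^S\|_F$ is within $o(1)$ of $B^\circ/\|B^\circ\|_F$. Non-expansiveness gives $\max_{S,S'}\|A^S-A^{S'}\|_F=o(1)$.

The stable rank assumption gives $\|B\|_{\rm op}\sqrt{\log n}=o(\sqrt{E_+})$. Thus (6) shows that $\mathcal G'$ holds whp with $q=(1-\delta)\sqrt{E_+}$. For small $\delta$ and large $n$,
$$q-C_1\|B\|_{\rm op}\sqrt{\log n}\ge(1-2\delta)\sqrt{4+2\varepsilon}\;\sigma\sqrt{\log n}\ge(2+C_1\delta)\sigma\sqrt{\log n}.$$
Lemma 1(b) completes this case.

**Case 2: $0<\gamma<1$.** Since $\rho<\xi$, we may assume that $\varepsilon$ is small enough that $\rho_1<\xi$. Put
$$\beta=\big((1+2\delta)\sqrt\xi-\sqrt{\rho_1}\big)^2,\qquad\xi'=(1-\delta)^2\xi .$$
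By (2), the number $\beta_0=(\sqrt\xi-\sqrt\rho)^2$ equals $\min\{\gamma,(1-\gamma)/2\}$, and $2\beta_0+1-\xi=\gamma$. Since $\rho_1>\rho$, sufficiently small $\delta$ gives
$$\beta<\gamma,\qquad2\beta+1-\xi'<\gamma .\tag{12}$$

*Step I: enough signal survives.* We claim that whp
$$U_+:=\sum_{j,\ell}v_\ell\big(\theta_{j\ell}\,\eta(Z_{j\ell})\big)_+\ge\mathcal EN^{-\beta-o(1)} .\tag{13}$$

Since $\log(mp)=O(L)$, there is a constant $M\ge3$ with $\max|g_{j\ell}|\le M\sqrt L$ whp. If $|\theta_{j\ell}|\ge3M\sqrt L$, then (10) gives $Z_{j\ell}/\theta_{j\ell}\ge1/2$ and $\eta(Z_{j\ell})=Z_{j\ell}$. Such an entry contributes at least half its weight to $U_+$. So (13) holds if these entries have total weight at least $\varepsilon\mathcal E/10$. Assume from now on that they do not.

Let $\zeta=\sqrt{kL/n}=o(1)$. A column with $\|b_\ell\|^2>\zeta\sigma^2$ has $v_\ell\le2\|b_\ell\|^2/\zeta$. In all such columns together, the entries with $|\theta_{j\ell}|<3M\sqrt L$ have weight at most $18M^2kL\|B\|_F^2/\zeta=o(\mathcal E)$. By (11), the deterministic set
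$$\mathcal J=\{(j,\ell):\ \mu\le|\theta_{j\ell}|<3M\sqrt L,\ \ \|b_\ell\|^2\le\zeta\sigma^2\}$$
therefore has weight at least $\varepsilon\mathcal E/11$. Each member has weight $O(\sigma^2L)$, so
$$|\mathcal J|\gtrsim\frac{\mathcal E}{\sigma^2L}\gtrsim mk\ge N^{\gamma-o(1)} .$$

The quadratic form $\sum_{i\in I}X_{ij}\langle x_{\pi(i)},b_\ell\rangle$ has mean $s_IB_{j\ell}$. Its matrix has Frobenius norm $\sqrt{n_I}\|b_\ell\|$ and operator norm at most $\|b_\ell\|$. By Lemma 4, whp all these forms are within $C\|b_\ell\|\sqrt{nL}$ of their means. Also, whp all $\|X_{I,j}\|$ and $\|W_{I,\ell}\|/\sigma$ are $(1+o(1))\sqrt{n_I}$.

Let $\chi_{j\ell}$ be the cosine between $X_{I,j}$ and $W_{I,\ell}$. It follows that whp, uniformly on $\mathcal J$,
$$Z_{j\ell}=\theta_{j\ell}+(1+o(1))\sqrt{n_I}\,\chi_{j\ell}+o(\sqrt L).$$

Consider the events $\{\mathrm{sign}(\theta_{j\ell})\sqrt{n_I}\,\chi_{j\ell}\ge\sqrt{2\beta L}\}$ for $(j,\ell)\in\mathcal J$. They are pairwise independent. Indeed, two distinct cosines share at most one vector. Given that vector they are independent, and by rotation invariance their laws do not depend on it.

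The density of a cosine is proportional to $(1-x^2)^{(n_I-3)/2}$. Since $L=o(n)$, each event has probability $N^{-\beta+o(1)}$. By $\beta<\gamma$ and Chebyshev's inequality, at least $|\mathcal J|N^{-\beta-o(1)}$ of the events occur whp. For each one that occurs,
$$\mathrm{sign}(\theta_{j\ell})Z_{j\ell}\ge\mu+\sqrt{2\beta L}-o(\sqrt L)=(1+2\delta)\tau-o(\sqrt L)\ge(1+\delta)\tau .$$
That entry contributes at least $\sigma^2\mu\tau\gtrsim\sigma^2L$ to $U_+$. This proves (13).

*Step II: little noise survives.* Let
$$U_0=\sum_{j,\ell}v_\ell g_{j\ell}^2\mathbf 1\{|g_{j\ell}|>(1-\delta)\tau\},$$
and let $U_1$ be the same sum over the support of $B$. By Gaussian tails, $V\lesssim\mathcal E$ and Markov's inequality, whp
$$U_0\le\mathcal EN^{1-\xi'+o(1)},\qquad U_1\le\mathcal EN^{-\xi'+o(1)} .$$
By (12), $\xi'>\beta$, so $U_1=o(U_+)$.

Consider an entry with $|Z|>\tau$, dropping subscripts. The following bounds come from (10).

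- If $\theta/Z\ge\delta/2$, then $\eta(Z)^2\le Z\eta(Z)\le2d\,\theta\eta(Z)$.
- If $\theta/Z<\delta/2$, then $g/Z>1-\delta$. Hence $|g|>(1-\delta)\tau$ and $\eta(Z)^2\le4g^2$.
- If moreover $\theta/Z<0$, then $|g|=|Z|+(1+e_\ell)|\theta|$. Hence $|\theta\eta(Z)|\le g^2$.

Summing over entries gives
$$\bar\nu\langle B,\widetilde B\rangle\ge U_+/2-2U_1\ge U_+/3,\qquad\bar\nu\|\widetilde B\|_F^2\lesssim U_++U_0 .$$
By (12) and (13), there is $c_2>0$ such that whp
$$\frac{\langle B,\widetilde B\rangle^2}{\|B\|_F^2\|\widetilde B\|_F^2}\gtrsim\min\Big\{\frac{U_+}{\mathcal E},\frac{U_+^2}{\mathcal EU_0}\Big\}\ge N^{-\max\{\beta,\ 2\beta+1-\xi'\}-o(1)}\ge N^{-\gamma+c_2}.$$

Both $\|B\|_F^2/\sigma^2$ and $\mathrm{srank}(B)$ are at least $mk/n=N^{\gamma+o(1)}$ for large $n$. Since $\log n=O(L)$, inequality (6) shows that $\mathcal G$ holds whp with $q=N^{c_2/4}(\sigma+\|B\|_{\rm op})$. Lemma 1(a) completes the proof. ∎

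### B.4. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* For the candidate $\pi'=\pi$, the re-paired data have $h=0$. Section B.3 shows that $\mathcal G$ holds whp with a deterministic
$$q=\omega_n(\sigma+\|B\|_{\rm op})\sqrt{\log n},\qquad\omega_n\to\infty .$$
In Case 1 this uses $E_+\gtrsim\|B\|_F^2$ and $\|B\|_F^2\ge\sigma^2mkL/n\gg\sigma^2\log n$. By (7) with $t=3\log n$, we get $\Psi(\pi)>q/2$ whp.

Now fix a candidate that differs from $\pi$ at $u\ge2$ indices. Its re-paired data follow model (1) with the permutation $\tilde\pi=(\pi')^{-1}\circ\pi$. For a moved index $i$, the diagonal pair involves the two distinct records $i$ and $\tilde\pi^{-1}(i)$.

A cycle of length $l\ge2$ contains $\lfloor l/2\rfloor\ge l/3$ disjoint such pairs of records (compare Pananjady et al., 2018). By the pigeonhole principle, one set $S$ excludes at least $u/(3\cdot2^K)$ disjoint pairs. This set appears in the minimum defining each corresponding $\Gamma_{ii}$.

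Given $A^S$, the scores of these pairs under $A^S$ are independent. Apply (7) with $t=c\,\omega_n\log n$ for a small absolute $c$. Each score exceeds $q/2$ with probability at most $4n^{-c\omega_n}$. There are at most $n^u$ candidates at distance $u$, so
$$\mathbb P\Big(\max_{\pi'\ne\pi}\Psi(\pi')>q/2\Big)\le\sum_{u\ge2}n^u\big(4n^{-c\omega_n}\big)^{u/(3\cdot2^K)}\to0 .\qquad∎$$

*Proof of Corollary 2.* Set $\sigma=1$ and draw all $m$ columns from the block prior with parameter $\rho_0$. Under (R) with $\gamma>0$, we have $\log n\ll mk/n=o(\min\{p,m/\log m\})$. By (5), the stable rank conditions of Theorem 3 hold whp. Condition (4) holds for some $\varepsilon>0$, because $\rho_0>\rho(\gamma)$ and the first term of (4) is negligible.

Given $\pi$, the posterior factors over columns, and the Bayes risk for one column is $ka^2-\mathbb E\langle b,b'\rangle$. Choose $\lambda\in(0,1]$ with $(1+\lambda)\rho_0<1$. By Lemma 2, this risk is $(1-o(1))ka^2$. ∎

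### B.5. Proof of Lemma 1

Apply (7) with $t=3\log n$ to every $A^S$ and all records $i,i'$ excluded by $S$. All these bounds hold together with probability at least $1-C_d/n$, and in each of them $\psi\le C\sqrt{\log n}$.

**(a)** For large $C_1$, the two errors in (7) sum to less than $q/2$. Every set in the minimum defining $\Gamma_{i,\pi(i)}$ excludes record $i$, so $\Gamma_{i,\pi(i)}>q/2$ on $\mathcal G$. For $i'\ne i$, some set excludes both records, and it appears in the minimum defining $\Gamma_{i,\pi(i')}$. Thus $\Gamma_{i,\pi(i')}<q/2$, and $\pi$ is the unique maximizer.

**(b)** Two more families of bounds hold with probability at least $1-C_d/n$. First, whenever $S$ and $S'$ both exclude record $i$, (7) gives
$$|x_{\pi(i)}^\top(A^S-A^{S'})w_i|\le C\sigma(\|A^S-A^{S'}\|_F+\delta)\sqrt{\log n}.$$
Second, put $u^S_{ii'}=(A^S)^\top(x_{\pi(i')}-x_{\pi(i)})$. Whenever $S$ excludes records $i\ne i'$, Lemma 5 gives
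$$\|u^S_{ii'}\|\le\sqrt2\big(\|A^S\|_F+\|A^S\|_{\rm op}\sqrt{6\log n}\big)\le\sqrt2(1+3\delta).$$

Let $G(i,i')=\Gamma_{i,\pi(i')}-\Gamma_{i,\pi(i)}$, and let $S$ exclude both records. Bound the first score using $S$. The second score is attained at some $S'$ excluding record $i$, and we replace $A^{S'}$ by $A^S$ in its noise term. On $\mathcal G'$ and the events above, for large $C_1$,
$$\begin{aligned}G(i,i')&\le-q+C(\|B\|_{\rm op}+\delta\sigma)\sqrt{\log n}+\langle u^S_{ii'},w_i\rangle\\&\le-2(1+3\delta)(1+\delta)\sigma\sqrt{\log n}+\langle u^S_{ii'},w_i\rangle .\end{aligned}\tag{14}$$

If $\widehat\pi\ne\pi$, then $G$ has nonnegative sum along some nontrivial cycle of $\pi^{-1}\circ\widehat\pi$. If that cycle has more than $d$ edges, averaging shows that some $d$ consecutive edges have nonnegative sum. It therefore suffices to rule out cycles with $2\le l\le d$ edges and paths with $l=d$ edges. For each $l$, there are at most $2n^{(1+\delta)l}$ of these.

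Fix one, and choose a set $S$ excluding all its records, of which there are at most $d+1$. Its edges have distinct starting points $i$, whose noise vectors $w_i$ are independent of $(A^S,X)$. Given $(A^S,X)$, the sum of $\langle u^S_{ii'},w_i\rangle$ over its edges is therefore centered Gaussian. When the norm bounds hold for these edges, its variance is at most $2l\sigma^2(1+3\delta)^2$.

By (14) and the Gaussian tail bound, the probability that $\mathcal G'$ and the events above hold while the sum of $G$ is nonnegative is at most $n^{-l(1+\delta)^2}$. A union bound gives
$$\mathbb P(\mathcal G',\ \widehat\pi\ne\pi)\le\frac{C_d}n+2\sum_{l=2}^dn^{-l\delta(1+\delta)}\to0 .\qquad∎$$

## C. Useful Facts

**Lemma 4** (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1). *For a standard Gaussian vector $g$, a square matrix $M$ and $t>0$,*
$$\mathbb P\big(|g^\top Mg-\operatorname{tr}M|>C(\|M\|_F\sqrt t+\|M\|_{\rm op}t)\big)\le2e^{-t}.$$
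*By stacking, the same bound with mean zero holds for $g^\top Mg'$, where $g'$ is an independent standard Gaussian vector and $M$ may be rectangular.*

**Lemma 5** (Boucheron et al., 2013, Theorem 5.6). *Let $g$ be centered Gaussian with covariance at most the identity, and let $F$ be $\kappa$-Lipschitz. Then $\mathbb P(F(g)>\mathbb EF(g)+\kappa\sqrt{2t})\le e^{-t}$ for all $t>0$.*

**Lemma 6** (Vershynin, 2012, Theorem 5.48). *Let a matrix $M$ have $m\ge2$ independent columns, each of squared norm at most $s$, with common second moment matrix $\Sigma$. Then $\mathbb E\|M\|_{\rm op}^2\le C(m\|\Sigma\|_{\rm op}+s\log m)$.*
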